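\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Dimension-Free Complexity of Block H\"older Smooth Convex Minimization and Its Jump at the Lipschitz Endpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many block gradients are needed to minimize, to accuracy $\eps$, a convex function of $m$ blocks that is block H\"older smooth in the sense of Maia and Gutman: moving one block by $u$ changes the whole gradient by at most $L\|u\|^\gamma$. Suppose that a minimizer lies within a known distance $R$ in the block $\ell_p$-norm, $1\le p\le 1+\gamma$, and that $Q=LR^{1+\gamma}/\eps$ exceeds an absolute constant. Call $m$ queries an epoch. For every $\gamma\in(0,1)$ and unrestricted block dimensions, the optimal number of epochs is, up to logarithmic factors,
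\[
Q^{\frac{p}{1+\gamma+p\gamma}}+\big(Q\,m^{1-\frac{1+\gamma}{p}}\big)^{\frac{2}{1+3\gamma}}.
\]
The lower bound covers all randomized methods that receive exact block gradients and no function values. It needs no span assumption, and it uses a Cantor function and blocks of very large dimension. At $\gamma=1$ the formula is false: for $p=1$, we give a method that needs $\tO(1+Q^{2/5}m^{-1/5}+Q^{1/2}m^{-1/2})$ epochs in any dimension. Thus for $p=1$ and $Q=\sqrt m$, every $\gamma<1$ requires $\Omega(m^{1/6})$ epochs, while polylogarithmically many suffice at $\gamma=1$. For one-dimensional blocks, $p=1$ and $Q\le m^{\gamma^2/2}$, the same method needs polylogarithmically many epochs for every $\gamma\in(0,1]$, whereas zero-respecting methods need $\Omega(Q^{1/(1+2\gamma)})$.
\end{abstract}

\section{Introduction}

This article concerns the number of block gradients needed to solve
\[
f^*:=\min_{x\in\bbR^d}f(x),
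\]
where $f$ is convex and continuously differentiable. The blocks are the ranges of orthogonal projections $P_1,\dots,P_m$ that sum to the identity. Following Maia and Gutman \cite{MG}, we call $f$ \emph{block H\"older smooth} if, for some $L>0$ and $\gamma\in(0,1]$,
\begin{equation}\label{eq:H}
\|\nabla f(x+P_iu)-\nabla f(x)\|\le L\|P_iu\|^\gamma\quad\text{for all }x,u\in\bbR^d\text{ and all }i.
\end{equation}
The whole gradient appears on the left, so \eqref{eq:H} is stronger than the \emph{diagonal condition}, in which only $\nabla_if:=P_i\nabla f$ appears. Changing one block at a time shows that \eqref{eq:H} also implies global H\"older smoothness, the other hypothesis of \cite{MG}.

A \emph{query} submits a point $x$ and an index $i$, and receives $\nabla_if(x)$ exactly. Function values are not available. An \emph{epoch} is $m$ queries. We start at the origin and assume that some minimizer satisfies
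\begin{equation}\label{eq:R}
\|x^*\|_p:=\Big(\sum_{i=1}^m\|P_ix^*\|^p\Big)^{1/p}\le R,\qquad 1\le p\le1+\gamma .
\end{equation}
A method knows $L,R,\gamma,p,\eps$ and seeks an \emph{$\eps$-solution}, a point with $f(x)-f^*\le\eps$. By scaling, $L$, $R$ and $\eps$ matter only through $Q:=LR^{1+\gamma}/\eps$. The \emph{dimension-free complexity} $\cT_{\gamma,p}(m,Q)$ is the infimum of all $T$ with the following property. For every choice of block dimensions, some randomized method makes at most $mT$ queries and finds an $\eps$-solution with probability at least $1/2$, on every convex $f$ satisfying \eqref{eq:H} and \eqref{eq:R}.

Randomized block coordinate descent (RBCD) and its accelerated variants were developed for $\gamma=1$ \cite{Nes,RT,AZ}. Qu and Richt\'arik \cite{QR} observed that the best sampling probabilities depend on the unknown minimizer, and adaptive rules were studied in \cite{PCJ}. For $\gamma<1$, Gutman and Ho-Nguyen \cite{GH} analyzed the cyclic method. Maia and Gutman \cite{MG} showed that RBCD converges at the rate $k^{-\gamma}$. With uniform sampling, this amounts to $O(Q^{1/\gamma})$ epochs, where $p=1+\gamma$ and $R$ bounds the initial sublevel set. They emphasize that their rates agree with the Lipschitz ones at $\gamma=1$.

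With full gradients and a global Euclidean H\"older constant, the optimal exponent of $Q$ on a Euclidean ball is $2/(1+3\gamma)$ \cite{NN,GN}. On an ordinary $\ell_p$ ball with $p<2$, it was recently shown to be $p/(1+\gamma+p\gamma)$ by Mart\'inez-Rubio et al.\ \cite{MBGM}; see also Loginov et al.\ \cite{Log} for $p=1$ and Ouyang \cite{Ouy} for quadratics. These results do not settle our problem, because the global constant can exceed $L$ by a power of $m$ and because \eqref{eq:R} is a block norm. (For one-dimensional blocks and $\gamma=1$, one can expect to inherit their exponent by applying them to a Moreau envelope of $f$.) A two-term complexity resembling ours was found by Carmon et al.\ \cite{CJJS} for minimizing a maximum of many functions.

The work \cite{MG} leaves two questions. What is the best possible rate under \eqref{eq:H}? Does it, too, pass continuously into the Lipschitz rate? We answer the first, in the dimension-free sense and up to logarithms, for all $\gamma<1$. The answer to the second is no. Define
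\begin{equation}\label{eq:T}
T_1:=Q^{\frac{p}{1+\gamma+p\gamma}},\qquad T_2:=\big(Q\,m^{1-\frac{1+\gamma}{p}}\big)^{\frac2{1+3\gamma}}.
\end{equation}
The results are arranged as follows.
\begin{itemize}
\item \emph{Section \ref{sec:track}}: We show that queries to the blocks a method has moved can reveal which \emph{other} block gradients have changed (Lemma \ref{lem:track}). The cost carries a factor $d^{1-\gamma}$, which disappears at $\gamma=1$.
\item \emph{Section \ref{sec:upper}}: We give a method that learns its sampling probabilities and needs $\tO(T_1+T_2)$ epochs (Theorem \ref{thm:A}). In the norm $p=1+\gamma$ of \cite{MG}, this lowers the exponent $1/\gamma$ to $2/(1+3\gamma)$. For $p=1$, Lemma \ref{lem:track} gives a further gain when $d^{1-\gamma}$ is small compared with $m$ (Theorem \ref{thm:B}).
\item \emph{Section \ref{sec:lower}}: We prove $\cT_{\gamma,p}=\Omega(T_1+T_2)$ for $\gamma<1$ and large $Q$, using blocks of very large dimension (Theorem \ref{thm:C}). It follows that $\cT_{\gamma,1}$ can drop by a power of $m$ at $\gamma=1$ (Corollary \ref{cor:jump}). We do not determine $\cT_{1,1}$ itself.
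\end{itemize}

\section{Notation and Gradient Tracking Under H\"older Smoothness}\label{sec:track}

This section fixes notation and proves three lemmata. We put $\kappa:=1+\gamma$ and $\nu:=\kappa/\gamma\ge2$, so that $1/\kappa+1/\nu=1$. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_q$ is the block norm of \eqref{eq:R}, and $\|x\|_\infty:=\max_i\|P_ix\|$. Until the end of Section \ref{sec:upper} we divide $f$ by $L$, so that $L=1$, and we write $x_i:=P_ix$.

The notation $\tO$ hides a constant and a power of a logarithm, both depending only on $\gamma$. In the theorems the logarithm is $\log(2mQ)$. No hidden factor depends on $d$.

\begin{lemma}[Upper Model]\label{lem:model}
For all $x,u\in\bbR^d$, we have $f(x+u)\le f(x)+\ip{\nabla f(x)}{u}+\|u\|_1^\kappa/\kappa$.
\end{lemma}
\begin{proof}
If $u$ lies in one block, integrate the diagonal condition along the segment. This is the block descent lemma of \cite{GH,MG}. In general, $x+u$ is the convex combination of the points $x+\|u\|_1u_i/\|u_i\|$, $u_i\ne0$, with weights $\|u_i\|/\|u\|_1$. Apply convexity and then the one-block case.
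\end{proof}

Condition \eqref{eq:H} bounds the effect of one block on the whole gradient. The next lemma reverses these roles.

\begin{lemma}[Symmetry]\label{lem:sym}
Let $u$ be a unit vector in one block and let $t>0$. Then $x\mapsto\ip{\nabla f(x)}{u}$ is uniformly within $t^\gamma$ of a $t^{\gamma-1}$-Lipschitz function on $\bbR^d$. Moreover,
\begin{equation}\label{eq:sym}
\|\nabla f(x+w)-\nabla f(x)\|_\infty\le3\|w\|^\gamma\quad\text{for all }x,w\in\bbR^d.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:H}, the function $(f(x+tu)-f(x))/t$ has both properties. Taking $t=\|w\|$ gives \eqref{eq:sym}.
\end{proof}

A \emph{block path} is a piecewise linear curve $y(s)$ of unit speed, each of whose segments is parallel to a single block. We now maintain the full gradient along such a path. The proof combines symmetry of second differences (compare \cite{PT}), random-sign sketches \cite{CCF}, and the dyadic refresh schedule used in interior point methods \cite{Brand}.

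\begin{lemma}[Gradient Tracking]\label{lem:track}
Let $\ell,\tau>0$ and $\zeta\in(0,1)$. There is a randomized procedure, the \emph{tracker}, that follows a block path as it is generated and maintains a vector $\bar g$. The path may depend on earlier values of $\bar g$. With probability at least $1-\zeta$,
\[
\|\bar g-\nabla f(y(s))\|_\infty\le\tau\quad\text{at every time }s\le\ell .
\]
The tracker makes at most $m+\tO(d^{1-\gamma}\ell^2\tau^{-2/\gamma})$ queries, with logarithms in $m$, $1/\zeta$ and $\ell\tau^{-1/\gamma}$.
\end{lemma}
\begin{proof}
We use the Gaussian Poincar\'e inequality: $\operatorname{Var}F(a)\le\bbE\|\nabla F(a)\|^2$ for a standard Gaussian vector $a$ and a locally Lipschitz $F$.

\emph{Step 1: a detector.} Fix a block path of length $\ell'$ and a threshold $\tau'$. Put
\[
h(w):=f(y(\ell')+w)-f(y(0)+w),\qquad\Delta:=\nabla h(0).
\]
We wish to flag every block with $\|\Delta_i\|\ge\tau'$. Let $\eta:=\tau'/1000$, and define $\sigma$ by $6(\sigma\sqrt d)^\gamma=\eta$. Independently draw a standard Gaussian $a\in\bbR^d$, uniform signs $e\in\{\pm1\}^m$ and a uniform $s\in[0,\ell']$. With $a^e:=\sum_ie_ia_i$, set
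\[
Y:=\frac{\ell'}{2\sigma}\ip{\nabla f(y(s)+\sigma a^e)-\nabla f(y(s)-\sigma a^e)}{\dot y(s)}.
\]
Computing $Y$ takes two queries, because $\dot y(s)$ lies in one block.

Apply Lemma \ref{lem:sym} with $t=\sigma$. For fixed $s$, the variable $\sigma Y/\ell'$ is within $\sigma^\gamma$ of an odd $\sigma^\gamma$-Lipschitz function of the standard Gaussian vector $a^e$. The Poincar\'e inequality therefore gives
\[
\bbE Y^2\le v:=4\ell'^2\sigma^{2\gamma-2},\qquad\text{where}\quad \frac v{\eta^2}=\frac19\,d^{1-\gamma}\ell'^2(6/\eta)^{2/\gamma}.
\]
Averaging over $s$ gives $\bbE[Y\mid a,e]=(h(\sigma a^e)-h(-\sigma a^e))/(2\sigma)$. Hence, with $w:=\sigma\sum_{j\ne i}e_ja_j$,
\[
\mu_i(a):=\bbE[e_iY\mid a]=\bbE_e\frac{h(w+\sigma a_i)-h(w-\sigma a_i)}{2\sigma}.
\]
The function $\mu_i(a)-\ip{\Delta_i}{a_i}$ is odd in $a_i$. By \eqref{eq:sym}, its gradient in $a_i$ has norm at most $6(\sigma\|a\|)^\gamma$. The Poincar\'e inequality in $a_i$ shows that its second moment is at most $36(\sigma^2d)^\gamma=\eta^2$.

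Keep $a$ fixed and draw $\lceil v/\eta^2\rceil$ independent pairs $(e,s)$. For every $i$, let $Z_i$ be the average of $e_iY$ over these same samples. Then $Z_i$ is within $2\eta$ in $L^2$ of $\ip{\Delta_i}{a_i}\sim N(0,\|\Delta_i\|^2)$. Consequently, the event $|Z_i|\ge100\eta$ has probability at least $3/4$ if $\|\Delta_i\|\ge\tau'$, and at most $1/4$ if $\|\Delta_i\|\le10\eta$.

Flag blocks by majority vote over $O(\log(2m/\zeta'))$ independent repetitions. With probability at least $1-\zeta'$, all blocks of the first kind are flagged and none of the second kind is. Bessel's inequality in the signs $e$ gives $\sum_i\bbE\mu_i^2\le v$, while $\|\Delta_i\|>10\eta$ implies $\bbE\mu_i^2\ge\eta^2$. So a successful run flags at most $v/\eta^2$ blocks. If more are flagged, we discard all the flags.

\emph{Step 2: the schedule.} Initialize $\bar g=\nabla f(y(0))$. Put a grid of spacing $s_0:=(\tau/6)^{1/\gamma}$ on $[0,\ell]$. Consider the dyadic intervals $[j2^rs_0,(j+1)2^rs_0]\subseteq[0,\ell]$, and let $r_0\ge1$ be a logarithmic bound on their number of levels. When the path reaches a grid point, run the detector on each dyadic interval that ends there, with fresh randomness and $\tau'=\tau/(4r_0)$. Query every flagged block at that grid point and overwrite its entry of $\bar g$. There are at most $2\ell/s_0$ runs, and we choose $\zeta'$ so that all succeed with probability at least $1-\zeta$.

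Suppose they do. The interval from the last refresh of block $i$ to the latest grid point is a union of at most $2r_0$ dyadic intervals, none of which flagged $i$. The error at that grid point is thus at most $\tau/2$. By \eqref{eq:sym}, the remaining piece of the path adds at most $3s_0^\gamma=\tau/2$. Finally, level $r$ contains at most $\ell/(2^rs_0)$ intervals, each costing $\tO(d^{1-\gamma}4^r)$ queries. Summing over $r$ proves the cost bound.
\end{proof}

\section{Convergence Analysis: Convex Objectives}\label{sec:upper}

Our method has two loops. We first analyze the inner loop, which is a form of RBCD (Lemma \ref{lem:inner}). We then analyze the outer loop, which supplies acceleration and sampling probabilities (Lemma \ref{lem:outer}). The two convergence theorems follow from two choices of parameters.

Put $\beta:=16\nu$ and $b:=\beta^{1-\nu}/\nu\le1/64$. Given weights $\lambda_i\ge0$, not all zero, and an integer $K\ge0$, define
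\[
W(g):=\sum_{i=1}^m\lambda_i\|g_i\|^\nu+K\|g\|_\infty^\nu,\qquad\Lambda:=\sum_{i=1}^m\lambda_i+K .
\]
For a center $c$ and a tolerance $\delta>0$, the inner loop seeks a point $y$ whose gradient $g=\nabla f(y)$ satisfies
\begin{equation}\label{eq:test}
\ip g{c-y}\ge\tfrac b4W(g)-\delta .
\end{equation}
This is an inexact proximal condition in the spirit of \cite{MS}.

The inner loop stores its steps in \emph{slots}. Block $i$ owns $\lceil\lambda_i\rceil$ slots, each of weight $\lambda_i/\lceil\lambda_i\rceil$. There are also $K$ \emph{free} slots of weight one. The number of slots is $M\le m+\Lambda$. Slot $\alpha$ has weight $\omega_\alpha\le1$ and holds a vector $w^\alpha$ that lies in its owner's block or, for a free slot, in any one block. The current point and the potential are
\[
y:=c+\sum_\alpha\omega_\alpha w^\alpha,\qquad G:=f(y)+\Psi,\quad\text{where }\Psi:=\frac\beta\kappa\sum_\alpha\omega_\alpha\|w^\alpha\|^\kappa .
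\]
Each iteration tries to replace the content of a random slot by the step of \cite{MG}, computed with the constant $\beta$.

\begin{algorithm}[H]
\caption{Inner loop}\label{alg:inner}
\KwData{$c,\lambda,K,\delta$ and $E_0\ge\max\{\delta,f(c)-f^*\}$}
Set $S:=1+\lceil\log_2(E_0/\delta)\rceil$ and set every $w^\alpha:=0$\;
\For{$E=E_0,E_0/2,\dots,E_0/2^{S-1}$}{
If $K>0$, start a tracker at $y$ with $\ell=(900S^2\Lambda)^{1/\nu}E^{1/\kappa}$, $\tau=\frac{(E/K)^{1/\nu}}{6\nu}$, $\zeta=\frac1{10S}$\;
\For{$90MS$ iterations}{
With probability $1/M$, compute $g=\nabla f(y)$ and \Return $(y,g)$ if \eqref{eq:test} holds\;
Draw a slot $\alpha$ uniformly. Let $i$ be its owner, or a maximizer of $\|\bar g_i\|$ if it is free\;
Set $\hat w:=-\beta^{1-\nu}\|\nabla_if(y)\|^{\nu-2}\nabla_if(y)$ and $r_\alpha:=\|w^\alpha\|+\|\hat w\|$\;
Set $\Gamma_\alpha:=\ip{\nabla f(y)}{w^\alpha}+\frac\beta\kappa\|w^\alpha\|^\kappa+b\|\nabla_if(y)\|^\nu$\;
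If $\Gamma_\alpha\ge2r_\alpha^\kappa$, replace $w^\alpha$ by $\hat w$\;
}}
Start again from the first line\;
\end{algorithm}

A replacement moves $y$ along a block path of two segments and total length $\omega_\alpha r_\alpha$. This is the path that the tracker follows. The analysis uses a duality gap, as for block Frank--Wolfe methods \cite{LJ}.

\begin{lemma}[Sufficient Decrease]\label{lem:inner}
Algorithm \ref{alg:inner} returns a pair satisfying \eqref{eq:test} after
\[
\tO\big(m+\Lambda+d^{1-\gamma}\Lambda^{2/\nu}K^{2/\kappa}\big)
\]
queries in expectation, with logarithms in $m$, $\Lambda$ and $E_0/\delta$.
\end{lemma}
\begin{proof}
\emph{One iteration.} Write $g=\nabla f(y)$. The vector $\hat w$ minimizes $\ip gw+\frac\beta\kappa\|w\|^\kappa$ over block $i$. The minimum is $-b\|g_i\|^\nu$, and $\|\hat w\|^\kappa=b\|g_i\|^\nu/16$. By Lemma \ref{lem:model} and $\omega_\alpha^\kappa\le\omega_\alpha$, a replacement lowers $G$ by at least $\omega_\alpha(\Gamma_\alpha-r_\alpha^\kappa)$. Therefore $G$ never increases, an accepted replacement lowers it by at least $\omega_\alpha r_\alpha^\kappa$, and in every case the decrease is at least $\omega_\alpha(\Gamma_\alpha-2r_\alpha^\kappa)$. Since $2r_\alpha^\kappa\le4\|w^\alpha\|^\kappa+4\|\hat w\|^\kappa$ and $\beta/\kappa\ge16$,
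\begin{equation}\label{eq:slot}
\Gamma_\alpha-2r_\alpha^\kappa\ge\ip g{w^\alpha}+\frac{3\beta}{4\kappa}\|w^\alpha\|^\kappa+\frac{3b}4\|g_i\|^\nu .
\end{equation}

Define $X:=\ip g{y-c}+\frac b4W(g)$ and $\Gamma:=X+\Psi+\frac{3b}4W(g)$. Condition \eqref{eq:test} fails exactly when $X>\delta$. Replacing $f$ by its tangent at $y$ and minimizing over each slot gives $\inf G\ge f(y)+\ip g{c-y}-bW(g)$. Thus
\begin{equation}\label{eq:gap}
G-\inf G\le\Gamma .
\end{equation}

Call an iteration \emph{accurate} if $K=0$ or $\|\bar g-g\|_\infty\le\tau$. In an accurate iteration, the block chosen for a free slot satisfies
\[
\|g_i\|^\nu\ge\tfrac23\|g\|_\infty^\nu-E/K .
\]
Indeed, the right side is nonpositive if $\|g\|_\infty\le6\nu\tau$. Otherwise $\|g_i\|\ge\|g\|_\infty-2\tau\ge(1-\frac1{3\nu})\|g\|_\infty$, and Bernoulli's inequality applies. Summing \eqref{eq:slot} over the slots, an accurate iteration with $X>\delta$ has
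\begin{equation}\label{eq:dec}
\sum_\alpha\omega_\alpha(\Gamma_\alpha-2r_\alpha^\kappa)\ge X+\frac34\Psi+\frac b4W(g)-\frac{3b}4E\ge\frac\Gamma3-\frac E{64}.
\end{equation}

\emph{One stage.} A stage consists of the iterations with one value of $E$. Suppose it begins with $G-\inf G\le E$, as the first stage does. Call an iteration \emph{passing} if \eqref{eq:test} holds. Call it \emph{productive} if it is accurate, is not passing, and has $\Gamma\ge E/2$.

Each passing iteration ends the algorithm with probability $1/M$, so there are at most $M$ of them in expectation. By \eqref{eq:dec}, each productive iteration lowers $G$ by at least $E/(8M)$ in conditional expectation, so there are at most $8M$ of them in expectation. By Markov's inequality, the probability that all $90MS$ iterations are executed and are passing or productive is at most $1/(10S)$.

By H\"older's inequality, the length of the path during the stage is
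\[
\sum_{\rm accepted}\omega_\alpha r_\alpha\le\Big(\sum_{\rm drawn}\omega_\alpha\Big)^{1/\nu}\Big(\sum_{\rm accepted}\omega_\alpha r_\alpha^\kappa\Big)^{1/\kappa}\le\Big(\sum_{\rm drawn}\omega_\alpha\Big)^{1/\nu}E^{1/\kappa}.
\]
The last sum has expectation at most $90S\Lambda$, so the length exceeds $\ell$ with probability at most $1/(10S)$. By Lemma \ref{lem:track}, all iterations are accurate except with probability $2/(10S)$.

Hence, except with probability $3/(10S)$, the stage either returns or contains an iteration with $\delta<\Gamma<E/2$. In the second case, \eqref{eq:gap} gives the hypothesis for the next stage. That case cannot occur in the last stage, where $E\le\delta$.

\emph{Cost.} Each attempt therefore returns with probability at least $7/10$. It makes two queries per iteration, computes at most $90S^2$ full gradients in expectation, and runs at most $S$ trackers. Since $\nu\gamma=\kappa$, we have $\ell^2\tau^{-2/\gamma}=\tO(\Lambda^{2/\nu}K^{2/\kappa})$, which completes the proof.
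\end{proof}

The outer loop uses the $p$-norm online algorithm \cite{Gen}. We need a regret bound in which the second-order term is an average with respect to a known distribution, because that distribution will tell the inner loop where to sample. For $q\ge2$ and $U>0$, define
\[
\Phi(s):=(U^q+\|s\|_q^q)^{1/q},\qquad\pi_i(s):=\frac{\|s_i\|^{q-2}}{\sum_j\|s_j\|^{q-2}},
\]
with $\pi(s)$ uniform when $s=0$ or $q=2$.

\begin{lemma}[Regret]\label{lem:regret}
Let $s^0=0$ and $s^{t+1}=s^t-v^t$. Suppose that, for $0\le t<n$,
\begin{equation}\label{eq:reg}
qn^{1/q}\|v^t\|_q\le U\qquad\text{and}\qquad qn\,m^{2/q}\sum_i\pi_i(s^t)\|v_i^t\|^2\le U^2 .
\end{equation}
Then $\sum_{t<n}\ip{v^t}{R\nabla\Phi(s^t)-u}\le3RU$ whenever $\|u\|_{q/(q-1)}\le R$.
\end{lemma}

The proof is in Appendix \ref{app:regret}. Each iteration of the outer loop either lowers $f$ or produces a deep cut, a dichotomy that is also central in \cite{MBGM}. From now on $Q\ge1$, $U:=n/(3R)$ and $E_0:=(2mR)^\kappa$.

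\begin{algorithm}[H]
\caption{Outer loop}\label{alg:outer}
\KwData{$n,q,K$ and a rule $\pi\mapsto\lambda(\pi)$}
Set $x:=0$\;
\For{$j=\lfloor\log_2(m^\kappa Q)\rfloor,\dots,1,0$}{
Set $\eps_j:=2^j\eps$, $\delta:=\eps_j/(4n)$ and $s:=0$\;
\While{fewer than $n$ pairs have been recorded for this $j$}{
Set $z:=R\nabla\Phi(s)$ and $c:=(1-\frac1n)x+\frac1nz$\;
Obtain $(y,g)$ from Algorithm \ref{alg:inner} with $\lambda=\lambda(\pi(s))$\;
\eIf{$\ip g{x-y}\ge\delta$}{Set $x:=y$\;}
{Set $a:=\big(\frac{\eps_j}2+\frac{nb}4W(g)\big)^{-1}$, record $(a,y)$, and set $s:=s-ag$\;}
}
Let $x$ be the average of the $n$ recorded points $y$, weighted by their numbers $a$\;
}
\Return $x$\;
\end{algorithm}

\begin{lemma}[Halving]\label{lem:outer}
Let $q\ge\nu$ and $\|x^*\|_{q/(q-1)}\le R$. Suppose that, for every $\pi$ and $g$, the weights $\lambda(\pi)$ give
\[
W(g)\ge\max\Big\{A\|g\|_q^\nu,\ B\sum_i\pi_i\|g_i\|^\nu\Big\}
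\]
with constants $A,B>0$. If
\begin{equation}\label{eq:cond}
18(4/b)^\gamma q^2Q\,\big(n^{\kappa/q}A^{-\gamma}+n^{\kappa/2}m^{\kappa/q}B^{-\gamma}\big)\le n^{1+2\gamma},
\end{equation}
then Algorithm \ref{alg:outer} returns an $\eps$-solution after at most $9n\log_2(2m^2Q)$ calls of Algorithm \ref{alg:inner}.
\end{lemma}
\begin{proof}
Lemma \ref{lem:model}, applied at $x^*$, gives $f(0)-f^*\le(mR)^\kappa$. So the first phase starts with $f(x)-f^*\le2\eps_j$. We show that a phase which starts this way makes at most $9n$ calls and ends with $f(x)-f^*\le\eps_j$.

In the first branch, convexity gives $f(y)\le f(x)-\delta$. That branch is therefore taken at most $8n$ times. Every block of $z$ has norm at most $R$, so $f(z)-f^*\le E_0$ by Lemma \ref{lem:model}. Since $2\eps_j\le E_0$, convexity gives $f(c)-f^*\le E_0$, as Algorithm \ref{alg:inner} requires.

Multiplying \eqref{eq:test} by $n$ gives
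\[
(n-1)\ip g{x-y}+\ip g{z-y}\ge\tfrac{nb}4W(g)-n\delta .
\]
In the second branch, this implies $\ip g{z-y}\ge\frac{nb}4W(g)-\frac{\eps_j}2=\frac1a-\eps_j$. Put $v:=ag$. Since $f(y)-f^*\le\ip g{y-x^*}$, we obtain
\begin{equation}\label{eq:cut}
a\,\big(f(y)-f^*-\eps_j\big)\le\ip v{z-x^*}-1 .
\end{equation}
The definition of $a$ also gives
\[
W(v)=a^{\nu-1}\cdot aW(g)\le\Big(\frac2{\eps_j}\Big)^{\nu-1}\frac4{nb}=:V^\nu,\qquad V^\kappa=\frac2{\eps_j}\Big(\frac4{nb}\Big)^\gamma .
\]
Hence $\|v\|_q\le VA^{-1/\nu}$ and, by Jensen's inequality, $\sum_i\pi_i\|v_i\|^2\le V^2B^{-2/\nu}$. So \eqref{eq:reg} holds provided that
\[
qn^{1/q}VA^{-1/\nu}\le U\qquad\text{and}\qquad\sqrt{qn}\,m^{1/q}VB^{-1/\nu}\le U.
\]
After raising them to the power $\kappa$, both inequalities follow from \eqref{eq:cond}.

Sum \eqref{eq:cut} over the $n$ recorded pairs. By Lemma \ref{lem:regret}, the sum of the right sides is at most $3RU-n=0$. By convexity, the weighted average of the recorded points has value at most $f^*+\eps_j$.
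\end{proof}

We can now prove the two convergence theorems. The first uses no free slots and no tracker.

\begin{theorem}[Convergence: Learned Sampling]\label{thm:A}
Let $\gamma\in(0,1]$, $1\le p\le1+\gamma$ and $Q\ge1$, and let the convex function $f$ satisfy \eqref{eq:H} and \eqref{eq:R}. With suitable parameters, Algorithm \ref{alg:outer} returns an $\eps$-solution after $\tO(T_1+T_2)$ epochs in expectation, where $T_1,T_2$ are given by \eqref{eq:T}.
\end{theorem}
\begin{proof}
Take $K=0$, $\lambda_i=1+m\pi_i$ and $q=\min\{\frac p{p-1},\,\nu+\ln(mn)\}$. Then $\Lambda=2m$, so each inner call costs $\tO(m)$ queries. We have $q\ge\nu$ and $q/(q-1)\ge p$. Thus Lemma \ref{lem:outer} applies with $A=1$ and $B=m$. Whichever term attains the minimum in $q$, we have $n^{1/q}\le e\,n^{1-1/p}$ and $m^{1/q}\le e\,m^{1-1/p}$. So \eqref{eq:cond} follows from
\begin{equation}\label{eq:rateA}
C_\gamma\log^2(2mn)\,Q\,\big(n^{-\gamma-\kappa/p}+m^{1-\kappa/p}n^{-(1+3\gamma)/2}\big)\le1
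\end{equation}
for a suitable constant $C_\gamma$. This holds for some $n=\tO(T_1+T_2)$.
\end{proof}

This proof uses smoothness only through Lemma \ref{lem:model}. Theorem \ref{thm:A} therefore also holds under the diagonal condition. The next theorem uses all of \eqref{eq:H}.

\begin{theorem}[Convergence: Learned Sampling with Tracking]\label{thm:B}
Let $\gamma\in(0,1]$, $p=1$ and $Q\ge1$, and let the convex function $f$ satisfy \eqref{eq:H} and \eqref{eq:R}. With suitable parameters, Algorithm \ref{alg:outer} returns an $\eps$-solution after
\[
\tO\bigg(1+\Big(Q\,\big(d^{1-\gamma}/m\big)^{\gamma/2}\Big)^{\frac2{2+3\gamma}}+\big(Q/m^\gamma\big)^{\frac2{1+3\gamma}}\bigg)
\]
epochs in expectation. For $\gamma=1$ this is $\tO(1+Q^{2/5}m^{-1/5}+Q^{1/2}m^{-1/2})$, for every $d$.
\end{theorem}
\begin{proof}
Given $n$, let $K_0:=\min\{(m/(nd^{1-\gamma}))^{1/2},\ mn^{-\nu/2}\}$. We claim that $\tO(n)$ epochs suffice whenever, for a suitable constant $C'_\gamma$,
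\begin{equation}\label{eq:rateB}
C'_\gamma\log^2(2mn)\,Q\,K_0^{-\gamma}n^{-1-2\gamma}\le1 .
\end{equation}
The theorem follows from the claim, because
\[
K_0^{-\gamma}n^{-1-2\gamma}=\max\big\{(d^{1-\gamma}/m)^{\gamma/2}n^{-(2+3\gamma)/2},\ m^{-\gamma}n^{-(1+3\gamma)/2}\big\}.
\]
If $K_0<1$, then \eqref{eq:rateB} implies \eqref{eq:rateA} with $p=1$, and we use the parameters of Theorem \ref{thm:A}. Otherwise take
\[
K=\lfloor K_0\rfloor,\qquad B=Kn^{\nu/2},\qquad\lambda_i=B\pi_i,\qquad q=\nu+\ln(mn).
\]
Then $\Lambda\le2B\le2m$ and $d^{1-\gamma}\Lambda^{2/\nu}K^{2/\kappa}\le2d^{1-\gamma}K^2n\le2m$. By Lemma \ref{lem:inner}, each inner call costs $\tO(m)$ queries. Since $\|g\|_q\le e\|g\|_\infty$, we may take $A=Ke^{-\nu}$. Both terms in the parentheses of \eqref{eq:cond} are then $O(K_0^{-\gamma})$, so \eqref{eq:rateB} implies \eqref{eq:cond}.
\end{proof}

The tracker queries dense random perturbations of the path. Theorem \ref{thm:B} is therefore a statement about queries, and it does not imply the same saving in running time.

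\section{Lower Complexity Bounds}\label{sec:lower}

This section proves that Theorem \ref{thm:A} is optimal, up to logarithms, for $\gamma<1$. We treat $T_1$ in Lemma \ref{lem:chain} and $T_2$ in Lemma \ref{lem:sep}, and then compare the result with Theorem \ref{thm:B}.

Both lemmata hide a chain along random directions, as in \cite{WS,CDHS}. The first also hides the order of the blocks, as \cite{CJJS} does for component functions. Such constructions are not enough here, because Lemma \ref{lem:track} shows that an exact gradient can reveal the next block through arbitrarily small perturbations. We prevent this by making the relevant coefficients of the gradient locally constant almost everywhere. A nonconstant H\"older function can have this property when $\gamma<1$, and a Lipschitz function cannot.

Call a method \emph{zero-respecting} if its queries and output vanish on every block in which it has not yet seen a nonzero block gradient. Examples are RBCD, its accelerated variants, and the method of Theorem \ref{thm:A}. We use the following fact repeatedly. If $v$ is uniform on the unit sphere of a $D$-dimensional subspace and $x$ is chosen without reference to $v$, then
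\begin{equation}\label{eq:sphere}
\mathbb P\big(|\ip vx|>\eta\|x\|\big)\le1/(D\eta^2).
\end{equation}

\begin{lemma}[Hidden Chain]\label{lem:chain}
Let $1\le n\le m/2$ be an integer and $Q>208\,n^{\gamma+\kappa/p}$. Let all blocks have dimension $D$, and consider a randomized method that makes $k\le mn/80$ queries. Suppose that either
\begin{enumerate}
\item[(i)] $\gamma<1$, and $D$ is sufficiently large in terms of $m$, $n$ and $\gamma$; or
\item[(ii)] $\gamma\le1$, $D\ge1$, and the method is zero-respecting.
\end{enumerate}
Then, on some convex $f$ satisfying \eqref{eq:H} and \eqref{eq:R}, the method fails to return an $\eps$-solution with probability at least $7/10$.
\end{lemma}
\begin{proof}
By scaling we may take $L=13$ and $R=4n^{1+1/p}$, so that $\eps<n$. We construct a random $f$ on which the error is at least $n$ with probability at least $7/10$. We begin with (i).

\emph{Step 1: the Cantor function.} Let $r:=2^{-1/\gamma}<1/2$. Let $\cC\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $r$. Let $\chi:\bbR\to[0,1]$ be the distribution function of its natural probability measure. An interval whose length lies in $(r^{j+1},r^j]$ meets at most two intervals of generation $j$, each of mass $2^{-j}=r^{j\gamma}$. Hence
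\[
|\chi(s)-\chi(t)|\le4|s-t|^\gamma .
\]
Let $\cC_\rho$ be the closed $\rho$-neighborhood of $\cC$. Its Lebesgue measure $|\cC_\rho|$ tends to zero with $\rho$. Outside $\cC_\rho$, the function $\chi$ takes a finite number $N(\rho)$ of values, and it is constant on $[s-\rho,s+\rho]$ for each $s\notin\cC_\rho$. The convex function $\varphi(s):=\int_{-\infty}^s\chi$ vanishes for $s\le0$. It satisfies $\varphi(s)\ge s-\frac12$, with equality for $s\ge1$.

\emph{Step 2: the objective.} Choose distinct blocks $i_1,\dots,i_n$ uniformly at random, and a uniform unit vector $v_t$ in each block $i_t$. Independently choose $\theta,\theta'$ uniformly in $[0,1]$. With $w_0:=4n$ and $w_t:=\ip{v_t}x$, define
\[
f_0(x):=\sum_{t=1}^n\varphi(w_{t-1}-w_t-\theta).
\]
This function is convex and nonnegative. It vanishes at $x^*:=4n\sum_tv_t$, and $\|x^*\|_p=R$. If $w_n\le1$, then $f_0(x)\ge4n-1-\frac32n\ge n$. Its gradient is
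\[
\nabla f_0(x)=\sum_{t=1}^n(c_{t+1}-c_t)v_t,\qquad c_t:=\chi(w_{t-1}-w_t-\theta),\quad c_{n+1}:=0 .
\]
Thus $\|\nabla f_0\|\le\sqrt n$. Moving one block changes at most two of the $c_t$, so $f_0$ satisfies \eqref{eq:H} with constant $8\sqrt2<12$.

To neutralize distant queries, take a large $H\ge2n$ and put
\[
\varrho(x):=2\sqrt n\big(\sqrt{H^2+\|x\|^2}-H\big),\qquad\xi(x):=\frac{f_0(x)-\varrho(x)}H+2+\theta',\qquad f:=\varrho+H\varphi(\xi).
\]
Since $0\le\chi\le1$, the function $f$ is a convex, coordinatewise nondecreasing function of $(f_0,\varrho)$. It is therefore convex. With $c_0:=\chi(\xi(x))$,
\begin{equation}\label{eq:grad}
\nabla f(x)=(1-c_0)\nabla\varrho(x)+c_0\sum_{t=1}^n(c_{t+1}-c_t)v_t .
\end{equation}
The gradients of $f_0$ and $\varrho$ are bounded independently of $H$, and the H\"older constants of $\nabla\varrho$ and $c_0$ are $O(nH^{-\gamma})$. We can thus fix $H$, depending only on $n$ and $\gamma$, so that \eqref{eq:H} holds with $L=13$ and $\varrho(x^*)\le H$.

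We have $f\ge f_0+H(\frac32+\theta')$, with equality at $x^*$. Hence $x^*$ minimizes $f$, and $f-f^*\ge f_0$. Also, $f_0(x)\le4n+\sqrt n\|x\|$. So there is a radius $H'$, depending only on $n$ and $H$, beyond which $\xi\le0$. Beyond that radius, $c_0=0$ and $f-f^*\ge H/2\ge n$.

\emph{Step 3: an idealized run.} Keep a counter $j$, initially zero, and call $v_1,\dots,v_j$ \emph{discovered}. Answer a query $(x,i)$ with block $i$ of \eqref{eq:grad}, but compute $c_0,\dots,c_n$ after replacing $w_{j+1},\dots,w_n$ by zero. Afterwards, increase $j$ by one if $i=i_{j+1}$. In this computation $c_t=0$ for $t\ge j+2$. The answer therefore involves only $v_1,\dots,v_j$ and, when $i=i_{j+1}$, the vector $v_{j+1}$. We show that each of the following events has probability at least $9/10$ in this run.

\emph{(a) The vector $v_n$ is never discovered.} Condition on the method's random seed, on $\theta,\theta'$ and on the first $j$ blocks and vectors. These determine the blocks queried after the $j$th discovery, until $i_{j+1}$ is hit. The block $i_{j+1}$ is uniform among at least $m/2$ candidates. So the next discovery takes at most $m/40$ queries with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, fewer than $n/2$ discoveries are this fast. In that case, $n$ discoveries require more than $mn/80$ queries.

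\emph{(b) Every query point $x$, and the output, satisfies $|\ip{v_t}x|\le\eta\|x\|$ for all $v_t$ undiscovered at that time, where $\eta^2:=10n(k+1)/D$.} This follows from \eqref{eq:sphere} and a union bound.

\emph{(c) At every query, the $n+1$ arguments of $\chi$ lie outside $\cC_\rho$, where $\rho>0$ depends only on $k$, $n$ and $\gamma$.} Choose $\rho_1,\dots,\rho_k>0$ successively so that
\[
(n+1)\,N_l\,|\cC_{\rho_l}|\le\frac1{10k},\qquad\text{where }N_l:=\prod_{l'<l}N(\rho_{l'})^{n+1}.
\]
Call query $l$ \emph{safe} if its arguments lie outside $\cC_{\rho_l}$. Condition on the seed and on all the $i_t$ and $v_t$. Then query $l$ and the counter at that time are determined by the coefficient vectors $(c_0,\dots,c_n)$ of the earlier answers. If the earlier queries were safe, this leaves at most $N_l$ candidates, and the list of candidates does not depend on $(\theta,\theta')$.

For a fixed candidate, the argument defining each $c_t$ with $t\ge1$ is uniform on an interval of length one. Given $\theta$, the same is true of the argument defining $c_0$. So query $l$ is the first unsafe query with probability at most $1/(10k)$. Take $\rho:=\min_l\rho_l$.

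\emph{Step 4: the actual run.} Choose $D$ so large that $2n\eta H'\le\min\{\rho,1\}$, and suppose that (a), (b) and (c) all hold. At a query with $\|x\|\le H'$, the actual arguments of $\chi$ differ from the idealized ones by at most $\rho$. By (c), the coefficients are equal. At a query with $\|x\|>H'$, both runs have $c_0=0$. By induction, the two runs coincide. The output has either $\|x\|>H'$ or $w_n\le1$, and in both cases its error is at least $n$. Averaging over the random $f$ proves (i).

For (ii), take $\chi(s)=\min\{\max\{s,0\},1\}$ and $f=f_0$, with $c_0=1$. By induction, a zero-respecting method has $w_t=0$ for all $t>j$. The actual and idealized runs are then identical, and (a) finishes the proof.
\end{proof}

The second lemma takes a direct sum of the classical hard instances \cite{GN}. Its proof is in Appendix \ref{app:sep}.

\begin{lemma}[Separable Instance]\label{lem:sep}
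Let $\gamma\in(0,1]$, let $n\ge1$ be an integer, and let $Q>2^{10}m^{\kappa/p-1}n^{(1+3\gamma)/2}$. Let the block dimensions be sufficiently large in terms of $m$ and $n$. Then every randomized method that makes at most $mn/2$ queries fails with probability at least $9/10$ on some convex $f$ satisfying \eqref{eq:H} and \eqref{eq:R}.
\end{lemma}

\begin{theorem}[Optimal Complexity: H\"older Smooth Objectives]\label{thm:C}
There are absolute constants $c,Q_0>0$ such that, for all $\gamma\in(0,1)$, $1\le p\le1+\gamma$, $m\ge1$ and $Q\ge Q_0$,
\[
c\,(T_1+T_2)\le\cT_{\gamma,p}(m,Q)\le\tO(T_1+T_2).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:A} and Markov's inequality. For the lower bound, note that $1\le\gamma+\kappa/p\le3$. In particular, $T_1\ge Q_0^{1/3}$ is large.

If $T_2\ge T_1$, apply Lemma \ref{lem:sep} with the largest integer $n<2^{-20}T_2$. Suppose instead that $T_2<T_1$. Then $T_1<m$, since $T_1\ge m$ would give
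\[
Qm^{1-\kappa/p}\ge T_1^{\gamma+\kappa/p}\,T_1^{1-\kappa/p}=T_1^{1+\gamma},
\]
and hence $T_2\ge T_1$. So Lemma \ref{lem:chain}(i) applies with the largest integer $n<T_1/208$.
\end{proof}

By the remark after Theorem \ref{thm:A}, the same formula is optimal for $\gamma<1$ under the diagonal condition. The constant $c$ does not deteriorate as $\gamma\to1$, which leads to our final result.

\begin{corollary}[Failure of Interpolation]\label{cor:jump}
Let $p=1$, and consider convex objectives satisfying \eqref{eq:H} and \eqref{eq:R}.
\begin{enumerate}
\item There are absolute constants $c,C>0$ such that, for all sufficiently large $m$,
\[
\inf_{0<\gamma<1}\cT_{\gamma,1}(m,\sqrt m)\ge c\,m^{1/6},\qquad\text{whereas}\qquad\cT_{1,1}(m,\sqrt m)\le C\log^Cm .
\]
\item Let the blocks be one-dimensional, $\gamma\in(0,1]$ and $Q_0\le Q\le m^{\gamma^2/2}$. Then $\tO(1)$ epochs suffice to find an $\eps$-solution with probability at least $1/2$, while every zero-respecting method needs $\Omega(Q^{1/(1+2\gamma)})$ epochs.
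\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows from Theorem \ref{thm:C}, because $T_1\ge Q^{1/3}$, and from Theorem \ref{thm:B} with $\gamma=1$. The second follows from Theorem \ref{thm:B} with $d=m$ and from Lemma \ref{lem:chain}(ii).
\end{proof}

The second part shows that Lemma \ref{lem:chain}(i) needs some lower bound on the block dimension. The dimension that our proof requires is enormous, and we have not determined the smallest one that works. We also do not know whether the term $Q^{2/5}m^{-1/5}$ in Theorem \ref{thm:B} is necessary at $\gamma=1$. For $Q/m$ large, Lemma \ref{lem:sep} matches only the term $Q^{1/2}m^{-1/2}$, which dominates once $Q\ge m^3$.

\appendix
\section{Technical Appendix}

\subsection{Proof of Lemma \ref{lem:regret}}\label{app:regret}

Write $s=s^t$ and $v=v^t$. The Hessian of $\frac1q\|\cdot\|^q$ has norm $(q-1)\|\cdot\|^{q-2}$. Taylor's theorem in each block, together with concavity of the $q$th root, gives
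\[
\Phi(s-v)-\Phi(s)+\ip{\nabla\Phi(s)}v\le\frac{q-1}{2\Phi(s)^{q-1}}\sum_i(\|s_i\|+\|v_i\|)^{q-2}\|v_i\|^2 .
\]
Separating the cases $(q-1)\|v_i\|\le\|s_i\|$ and $(q-1)\|v_i\|>\|s_i\|$ shows that
\[
(\|s_i\|+\|v_i\|)^{q-2}\le e\|s_i\|^{q-2}+(q\|v_i\|)^{q-2}.
\]
By H\"older's inequality, $\sum_j\|s_j\|^{q-2}\le m^{2/q}\Phi(s)^{q-2}$. Since $\Phi\ge U$, the right side of the first display is at most
\[
\frac{eq\,m^{2/q}}{2U}\sum_i\pi_i(s)\|v_i\|^2+\frac{q^{q-1}\|v\|_q^q}{2U^{q-1}}\le\frac{eU}{2n}+\frac U{2qn}\le\frac{2U}n,
\]
where we used \eqref{eq:reg}. Summing over $t$ and using $\Phi(0)=U$ gives
\[
\sum_{t<n}\ip{\nabla\Phi(s^t)}{v^t}\le3U-\Phi(s^n).
\]
Multiply by $R$ and add $-\sum_t\ip{v^t}u=\ip{s^n}u\le R\,\Phi(s^n)$. \qed

\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}

By scaling we may take $L=4$ and $R=16m^{1/p}n^{3/2}$, so that $\eps<mn$. In each block $i$, fix $n$ orthogonal subspaces of dimension $D$. Independently choose a uniform unit vector $v_{i,j}$ in the $j$th subspace. Put $b_j:=8(2n-j)$ and $H:=32n^{3/2}$. For $u$ in block $i$ and $1\le t\le n$, define
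\[
\psi_{i,t}(u):=\max\Big\{0,\ 2\|u\|-H,\ \max_{j\le t}\big(b_j-\ip{v_{i,j}}u\big)\Big\},\qquad h_{i,t}(u):=\min_{u'}\Big\{\psi_{i,t}(u')+\tfrac12\|u'-u\|^2\Big\}.
\]
Each $\psi_{i,t}$ is convex and $2$-Lipschitz. So its Moreau envelope $h_{i,t}$ satisfies $\max\{0,\psi_{i,t}-2\}\le h_{i,t}\le\psi_{i,t}$, and $\nabla h_{i,t}$ is $1$-Lipschitz with norm at most $2$. Moreover, $\nabla h_{i,t}(u)$ is determined by the values of $\psi_{i,t}$ within distance $2$ of $u$.

It follows that $f(x):=\sum_ih_{i,n}(P_ix)$ is convex and satisfies \eqref{eq:H} with $L=4$. It attains its minimum value $0$ at $x^*:=\sum_{i,j}b_jv_{i,j}$, and $\|x^*\|_p\le R$.

Let $H':=H+b_1+2$. Call $u$ \emph{$t$-blind} if $\|u\|\ge H'$, or if $|\ip{v_{i,j}}u|\le1$ for all $j\ge t$. Within distance $2$ of such a point, the pieces with $j>t$ are dominated by $2\|\cdot\|-H$ in the first case and by piece $t$ in the second. Hence $\nabla h_{i,n}(u)=\nabla h_{i,t}(u)$. Also, every $n$-blind point has $h_{i,n}(u)\ge b_n-3\ge5n$.

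Consider the idealized run that answers the $t$th query to block $i$ with $\nabla h_{i,\min\{t,n\}}$. That query is chosen without reference to $v_{i,t},\dots,v_{i,n}$. Likewise, if block $i$ receives fewer than $n$ queries, the output is chosen without reference to $v_{i,n}$. Apply \eqref{eq:sphere} with $\eta=1/H'$ and a union bound. For large $D$, with probability at least $9/10$, the $t$th query to each block is $t$-blind in that block for all $t\le n$, and the output is $n$-blind in every block that received fewer than $n$ queries.

On this event, the actual and idealized runs coincide. At least $m/2$ blocks receive fewer than $n$ queries, so the error is at least $5mn/2>\eps$. Averaging over the random $f$ completes the proof. \qed

\end{document}
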